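# The least bias of multiply robust estimation in causal inference

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

With one fixed working function for the propensity score and one for the outcome vector, the augmented weighting estimator of the average treatment effect is exactly unbiased if either is correct. We show that this property can be unattainable with two candidate propensity scores, and we determine how nearly it can be kept. We assume bounded outcomes and a known overlap bound, and leave the covariate law arbitrary. Suppose that the propensity score is an affine combination of $L$ given functions, or that each outcome regression is an affine combination of $K$ given functions, where $d=L+K\le n$. For every variance limit $V$ above a constant multiple of $1/n+d^2/n^2$, we construct an estimator with variance at most $V$ and worst-case bias of order at most
$$\frac{d^2}{n\min\{n,\ d+\log(n^2V)\}}.$$
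For linear working models with unrestricted coefficients, no estimator improves this order. For these models and fixed $d$, the least bias is therefore of order $n^{-2}$, and of order $1/(n\log n)$ among root-$n$ estimators. We also obtain their minimax risk in a study with many heterogeneous centres.

**KEYWORDS** Average treatment effect; bias–variance trade-off; minimax lower bound; multiple robustness; semiparametric efficiency

## 1. Introduction

Bias is the part of the error of a treatment effect estimate that remains when studies are averaged. This paper asks how small it can be made when several working models are entertained. Let $T\in\{0,1\}$ be the treatment, $X$ the covariates, and $Y=TY_1+(1-T)Y_0$ the observed outcome. Write $\pi(X)=\Pr(T=1\mid X)$ and $m^t(X)=E(Y\mid X,T=t)$. Under unconfoundedness, the average treatment effect (ATE) is $\Delta=E\{m^1(X)-m^0(X)\}$. We observe $n$ independent copies of $O=(X,T,Y)$.

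Given fixed working functions $\pi_1$ and $(m_1^1,m_1^0)$, the augmented inverse probability weighting (AIPW) estimator of Robins et al. (1994) is the sample mean of
$$m_1^1(X)-m_1^0(X)+\frac{T\{Y-m_1^1(X)\}}{\pi_1(X)}-\frac{(1-T)\{Y-m_1^0(X)\}}{1-\pi_1(X)}.\tag{1}$$
If either working function is correct, its bias is zero for every $n$ and every covariate law.

Han and Wang (2013) introduced multiply robust estimators, which use $L$ propensity models and $K$ outcome models; see also Chan and Yam (2014) and Li et al. (2020). Wang (2019) developed one for the ATE. According to that paper's Theorem 1 and Corollary 1, it is consistent when one model is correct, and also when each outcome regression is an affine combination of the working ones. The simulations there describe it as unbiased and find little cost in adding models. These findings concern fixed data-generating laws. They leave open whether any multiply robust estimator has the unbiasedness of (1), and how close one can come.

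Several lines of work bear on this question. Exact bias corrections exist for randomized trials (Chang et al. 2024), and for least squares when the design can be drawn from a volume-rescaled law (Dereziński et al. 2022). Liu and Brown (1993) and Hirano and Porter (2012) give impossibility results for unbiased estimation in singular problems. Derumigny and Schmidt-Hieber (2023) give general lower bounds for bias–variance trade-offs. For a covariate with $d$ categories, Zeng et al. (2024) show that the usual ATE estimators have worst-case bias of order $d/n$, and that every estimator has worst-case root mean squared error of order at least $d/(n\log n)$. Lee and Weidner (2021) use polynomial weights to bound treatment effects with discrete covariates. Gu et al. (2026) and Gu (2026) bound the estimation error for general nuisance classes. Their bounds include the sampling term $n^{-1/2}$, whereas the biases studied here can be far smaller. We know of no earlier determination of the least bias under multiple working models.

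For bounded outcomes, a known overlap bound and arbitrary covariate laws, we prove the following.

1. If two candidate propensity scores agree at one covariate value and differ at another, no estimator is unbiased under both. The worst-case bias is at least of order $n^{-2}$, and at least of order $1/(n\log n)$ if the variance is bounded by a power of $n$.
2. For affine combinations of $d=L+K\le n$ given working functions, and any variance limit $V$ above a constant multiple of $1/n+d^2/n^2$, the bias can be reduced to a constant times
$$b_n(d,V)=\frac{d^2}{n\min\{n,\ d+\log(n^2V)\}}.\tag{2}$$
For linear working models this order is optimal, jointly in $n$, $d$ and $V$.
3. At the lowest of these variance limits, our estimator also attains the semiparametric efficiency bound, provided that both kinds of model are correct and $d=o(\sqrt n)$.
4. For linear working models and $M$ heterogeneous centres of size $n$, the minimax mean squared error for the average effect is of order $1/(Mn)+b_n(d,M)^2$.

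Section 2 constructs the estimator, and Section 3 states the upper and lower bounds. Section 4 treats nonlinear parametric models, and Section 5 treats multicentre studies. Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2. Methodology

Fix a known $\epsilon\in(0,1/4]$. Every law $P$ considered satisfies $|Y|\le1$ and $\epsilon\le\pi(X)\le1-\epsilon$ almost surely. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\epsilon$. Let
$$\mathcal P=\{\pi_l:\ l=1,\dots,L\},\qquad \mathcal M=\{(m_k^1,m_k^0):\ k=1,\dots,K\}$$
be given measurable functions, with $L,K\ge1$ and $d=L+K\le n$. The model $\mathcal S$ consists of the laws for which, up to null sets,
$$\pi\in\operatorname{span}(1,\pi_1,\dots,\pi_L)\qquad\text{or}\qquad m^t\in\operatorname{span}(1,m_1^t,\dots,m_K^t)\ \text{ for }t=0,1.$$
The coefficients and the law of $X$ are unrestricted. The second alternative is that of Corollary 1 of Wang (2019), and the first is its propensity counterpart. A working model that is linear in unknown parameters is included by listing its regressors.

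We describe the estimator of $\mu_1=E\{m^1(X)\}$. The estimator of $\mu_0=E\{m^0(X)\}$ is obtained by exchanging the arms.

**The score.** Put $q=1-\pi$. For a sequence of functions $\mathbf f=(f_0,f_1,\dots)$ that is eventually zero, let
$$w_{\mathbf f}=1+\sum_{j\ge1}f_1\cdots f_j,\qquad \psi(O;\mathbf f)=f_0(X)+Tw_{\mathbf f}(X)\{Y-f_0(X)\}.$$
Here $f_0$ estimates $m^1$, and $f_1,f_2,\dots$ each estimate $q$. By telescoping,
$$R(x;\mathbf f):=E\{\psi(O;\mathbf f)\mid X=x\}-m^1(x)=(m^1-f_0)(\pi w_{\mathbf f}-1)=(m^1-f_0)\sum_{j\ge1}f_1\cdots f_{j-1}(f_j-q).\tag{3}$$
This is affine in each $f_j(x)$. If the fits are independent, the bias therefore depends only on their means.

The two regression problems have a common form. A response $Z\in[-1,1]$ is used when an indicator $A$ equals one. The target is $f(x)=E(Z\mid X=x,A=1)$, which satisfies $|f|\le\Lambda$. For $m^1$ take $(A,Z,\Lambda)=(T,Y,1)$, and for $q$ take $(1,1-T,1-\epsilon)$. Let $\nu(dx)=\Pr(A=1,X\in dx)$, so that $P_X\le\nu/\epsilon$.

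Let $\phi(x)\in\mathbb R^d$ list the constant 1 and the relevant working functions, padded with zeros. We call the problem *correct* if $f$ is a linear function of $\phi$, $\nu$-almost everywhere. Put $\delta=\epsilon/2$, and let "clip" denote truncation to $[-\Lambda-\delta,\Lambda+\delta]$.

**The ordinary fit.** For a list of vectors $v_1,\dots,v_N$, define
$$h(v)=\min\Big\{\sum_i c_i^2:\ \sum_i c_iv_i=v\Big\},$$
with minimizer $c(v)$, and put $h(v)=\infty$ if there is no solution. Write $h(x)$ and $c(x)$ when $v=\phi(x)$. Given $N$ observations, take $v_i=A_i\phi(X_i)$ and set
$$\tilde f(x)=\operatorname{clip}\Big\{\sum_ic_i(x)Z_i\Big\},$$
with $\tilde f(x)=0$ if $h(x)=\infty$. This is clipped least squares. Its bias comes from covariate values that the sample represents poorly. The next device reaches such values by using signed weights.

**A signed draw.** Let $u$ be a function of $x$ with values in $(0,1]$, and let $\beta,\tau\ge1$ be integers. Define the polynomial $\sigma_\tau(y)=\sum_{j=1}^\tau\sigma_{\tau j}y^j$ by
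$$\sigma_\tau(\sin^2\vartheta)=1-\frac{\sin^2\{(\tau+1)\vartheta\}}{(\tau+1)^2\sin^2\vartheta}.\tag{4}$$
Take $\tau$ batches of $\beta$ fresh observations, and accept each observation independently with probability $Au(X)$. Let $I_j$ indicate that batch $j$ contains an accepted observation. Put
$$\omega=\sum_{j=1}^\tau\sigma_{\tau j}I_1\cdots I_j,\qquad \Omega=|\omega|+|1-\omega|.$$
With probability $|\omega|/\Omega$, return the first accepted observation of batch 1, with weight $\Omega\operatorname{sign}(\omega)$. Otherwise return a blank, with weight $\Omega\operatorname{sign}(1-\omega)$. A blank has feature vector zero.

**The amplified fit.** This fit has two real parameters $0<s\le N$. Put $h_*=\delta^2/6$ and $n_*=\lceil64d/h_*\rceil$. If $N<8n_*$, set $\hat f=0$. Otherwise choose first $r_1$ and then $r_0$ as the largest nonnegative integers satisfying
$$8n_*(2^{r_1}-1)\le s,\qquad 4n_*4^{r_0}2^{r_1}\le N.\tag{5}$$
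Start with $\chi_0\equiv0$. In round $r=1,\dots,r_0+r_1$, make $n_*$ signed draws with
$$u=16^{-\chi_{r-1}},\qquad \beta_r=4^{\min(r,r_0)},\qquad \tau_r=2^{\max(r-r_0,0)}.$$
The round *covers* $x$ if the feature vectors it returns give $h(x)\le h_*$. Let $\chi_r(x)$ count the rounds up to $r$ that cover $x$.

At the end, average the predictions $\sum_ic_i(x)Z_i$ over the rounds that cover $x$, and clip the average. Call the result $F(x)$, with $F(x)=0$ if no round covers $x$. The amplified fit is $\hat f=WF$, where $W$ is the product of all the weights.

The idea behind the signed draw comes from amplitude amplification (Brassard et al. 2002), read as a statement about polynomials (Beals et al. 2001). Salmon et al. (2023) used amplitude amplification to obtain a quadratic gain in quantum learning of noiseless classifiers. The random choice between signed branches is quasi-probability sampling (Pashayan et al. 2015), and the reweighting is a form of boosting by filtering (Freund 1995). Our construction uses only ordinary independent observations.

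**The estimator.** Given $V\in[1/n,\infty]$, put
$$\ell=\log(n^2V),\qquad s=\min(n,\ell),\qquad a_j=\frac1{10(j+1)^2},\qquad J=\lceil4\delta^{-2}\log n\rceil.$$
Split the sample as evenly as possible into a training half and an evaluation half $\mathcal E$. For each $j\ge0$, compute an ordinary fit $\tilde f_j$ from $\lfloor a_jn\rfloor$ training observations, and an amplified fit $\hat f_j$ with parameters $(a_js,a_jn)$ in place of $(s,N)$. The target is $m^1$ for $j=0$ and $q$ for $j\ge1$. All fits use disjoint blocks, which is possible because $\sum_ja_j<1/6$. Only finitely many fits are nonzero.

Let $h_j$ be the function $h$ belonging to $\tilde f_j$. If $s\le d$, put $G=\emptyset$. Otherwise put
$$G=\{x:\ h_j(x)>1/J\text{ for some }0\le j\le J\}.$$
Define
$$\hat\mu_1=\frac1{|\mathcal E|}\sum_{i\in\mathcal E}\Big[1\{X_i\notin G\}\psi(O_i;\tilde{\mathbf f})+1\{X_i\in G\}\psi(O_i;\hat{\mathbf f})\Big].\tag{6}$$
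Exchange the halves, and average the two values of $\hat\mu_1-\hat\mu_0$ with weights $|\mathcal E|/n$. The result is our estimator $\hat\Delta_V$.

Taking a conditional expectation given the data removes the auxiliary randomization. It preserves bias and does not increase mean squared errors, so randomization affects none of the bounds below.

## 3. Least bias and efficiency

For a model $\mathcal Q$, define
$$B_n(\mathcal Q,V)=\inf\Big\{\sup_{P\in\mathcal Q}|E_P\hat\Delta-\Delta(P)|:\ \sup_{P\in\mathcal Q}\operatorname{Var}_P(\hat\Delta)\le V\Big\}.$$
When $V=\infty$, we require only that $\hat\Delta$ be integrable under every $P\in\mathcal Q$. Theorems 1 and 2 describe the proposed estimator. Theorems 3 and 4 apply to all estimators.

### 3.1. Attainable bias

**Theorem 1.** *There is a constant $C_0\ge1$, depending only on $\epsilon$, with the following property. Put $V_0=C_0(1/n+d^2/n^2)$. For any working functions, any $V\in[V_0,\infty]$ and any $P\in\mathcal S$,*
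$$\operatorname{Var}_P(\hat\Delta_V)\le V,\qquad |E_P\hat\Delta_V-\Delta(P)|\le Cb_n(d,V).$$

No moment, rank or eigenvalue condition is placed on the working functions. The estimator need not know which alternative in $\mathcal S$ holds.

Let $\varphi$ denote (1) evaluated at the true functions. Its variance is the efficiency bound of Hahn (1998),
$$\sigma_{se}^2=\operatorname{Var}\{m^1(X)-m^0(X)\}+E\frac{\operatorname{Var}(Y\mid X,T=1)}{\pi(X)}+E\frac{\operatorname{Var}(Y\mid X,T=0)}{1-\pi(X)}.$$

**Theorem 2.** *If both alternatives in $\mathcal S$ hold, then*
$$E_P\Big\{\hat\Delta_{V_0}-\frac1n\sum_{i=1}^n\varphi(O_i)\Big\}^2\le C\Big(\frac{d^2}{n^2}+n^{-3/2}\Big).$$
*In particular, if $d=o(\sqrt n)$, then $nE_P(\hat\Delta_{V_0}-\Delta)^2-\sigma_{se}^2\to0$ uniformly over such laws.*

### 3.2. Lower bounds

The first bound needs only two candidates and a binary covariate. It does not use affine combinations.

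**Theorem 3.** *Let $\pi_1,\pi_2$ take values in $[\epsilon,1-\epsilon]$ at two points $x_0,x_1$, with $\pi_1(x_0)=\pi_2(x_0)$ and $\pi_1(x_1)\ne\pi_2(x_1)$. Let $\mathcal Q$ contain every law with $X\in\{x_0,x_1\}$, $Y\in\{-1,1\}$ and $\pi\in\{\pi_1,\pi_2\}$. For all $n\ge2$ and $V\in[1/n,\infty]$,*
$$B_n(\mathcal Q,V)\ge\frac{c'}{n\min\{n,\log(n^2V)\}},$$
*where $c'>0$ depends only on $\epsilon$, $\pi_1(x_1)$ and $\pi_2(x_1)$.*

Thus no jackknife, bootstrap or other correction has bias $o\{1/(n\log n)\}$ uniformly over $\mathcal Q$ while its variance is bounded by a power of $n$.

For the dependence on $d$, consider the *linear working models*
$$x\in[-1,1]^{\max(L,K)},\qquad \pi_l(x)=\tfrac12+\tfrac14x_l,\qquad m_k^1(x)=m_k^0(x)=x_k,$$
where $x_l$ now denotes the $l$th coordinate of $x$. Write $\mathcal S_{\rm lin}$ for the resulting model $\mathcal S$.

**Theorem 4.** *For all $L,K\ge1$ with $d\le n$, and all $V\in[1/n,\infty]$,*
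$$B_n(\mathcal S_{\rm lin},V)\ge cb_n(d,V).$$

Theorems 1 and 4 together give the following, where $\asymp$ denotes equality up to factors depending only on $\epsilon$.

**Corollary 1.** *For $V\ge V_0$ we have $B_n(\mathcal S_{\rm lin},V)\asymp b_n(d,V)$. In particular,*
$$B_n(\mathcal S_{\rm lin},\infty)\asymp\frac{d^2}{n^2},\qquad B_n(\mathcal S_{\rm lin},V_0)\asymp\frac{d^2}{n(d+\log n)}.$$

At the variance limit $V_0$, the cost of adding models is quadratic in $d$ until $d$ reaches $\log n$, and linear afterwards. Multiplying the variance limit by a fixed power of $n$ changes the least bias by at most a constant factor.

## 4. Parametric working models

The propensity models in the simulations of Wang (2019) are logistic and complementary log-log models, which are nonlinear in their parameters. For such models we can still determine the exponent of the least bias.

Call a family $g(x,\theta)$ *analytic of dimension $r$* if $\theta$ ranges over a compact subset of $\mathbb R^r$ and $g$ extends to a fixed complex neighbourhood of that set. The extension must be measurable, holomorphic in $\theta$, and bounded uniformly in $(x,\theta)$. No smoothness in $x$ is required.

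**Corollary 2.** *Fix finitely many propensity families and outcome vector families whose components are analytic of dimension at most $r$. Let $\mathcal Q$ be the set of laws, with bounded outcomes and overlap as in Section 2, for which one family is correct. Suppose that two members of the propensity families satisfy the condition on $\pi_1,\pi_2$ in Theorem 3. Then, for $n\ge2$,*
$$\frac{c'}{n^2}\le B_n(\mathcal Q,\infty)\le\frac{C'(\log n)^{2r}}{n^2},$$
*where $c'$ and $C'$ depend only on $\epsilon$ and the families.*

**Example.** When covariates and parameters are bounded, the logistic and complementary log-log families are analytic. So are outcome models linear in the $X_j$ or in the $\exp(X_j)$. Two logistic curves with intercept zero and different small slopes agree at the origin and differ at some other point. If the covariate and parameter sets include such a pair, the least bias for this collection of four models is $n^{-2+o(1)}$.

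## 5. Multicentre studies

Suppose that $M$ independent centres each contribute $n$ observations. Centre $i$ has its own law $P_i\in\mathcal S$, so the covariate law, the coefficients and the correct working model may all vary between centres. The target is $\bar\Delta=M^{-1}\sum_i\Delta(P_i)$. Estimators may use all $Mn$ individual records in any way.

**Theorem 5.** *For all $M\ge1$ and $d\le n$,*
$$\inf_{\hat\Delta}\ \sup_{P_1,\dots,P_M\in\mathcal S_{\rm lin}}E(\hat\Delta-\bar\Delta)^2\asymp\frac1{Mn}+b_n(d,M)^2.$$
*The upper bound holds for arbitrary working functions, and is attained by averaging estimators $\hat\Delta_V$ computed within the centres.*

The general link between such separable problems and bias–variance trade-offs is due to Polyanskiy and Wu (2019). For linear working models, Theorem 5 has three consequences.

1. For fixed $d$, the pooled rate $1/(Mn)$ is attainable if and only if $M=O(n\log^2n)$. An average of AIPW estimators with one correct fixed working function, and bounded scores, attains this rate for every $M$.
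2. As $M\to\infty$ with $n$ fixed, the minimax root mean squared error remains of order $(d/n)^2$.
3. For $M=1$, the minimax root mean squared error is of order $n^{-1/2}+d/n$. The logarithm in the lower bound of Zeng et al. (2024) for indicator functions is absent for these working models.

## 6. Discussion

All bounds concern the worst case over covariate laws. The least favourable laws place the difficulty in a rare subpopulation whose size depends on $n$. They do not conflict with consistency or efficiency at a fixed law.

The dependence on $d$ in Theorem 4 uses nearly collinear covariates and large coefficients. The affine-combination assumption permits both. With restricted coefficients, with other working functions, or when the truth must equal one member of a growing list, the least bias may be smaller. We have not determined it in those cases, nor the logarithmic factor in Corollary 2.

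The proposed estimator shows which orders are attainable. Its constants are large, and we have not studied it numerically.

## References

Beals, R., H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. 2001. Quantum lower bounds by polynomials. *Journal of the ACM* 48:778–97.

Borwein, P., and T. Erdélyi. 1995. *Polynomials and polynomial inequalities*. New York: Springer.

Brassard, G., P. Høyer, M. Mosca, and A. Tapp. 2002. Quantum amplitude amplification and estimation. *Contemporary Mathematics* 305:53–74.

Chan, K. C. G., and S. C. P. Yam. 2014. Oracle, multiple robust and multipurpose calibration in a missing response problem. *Statistical Science* 29:380–96.

Chang, H., J. A. Middleton, and P. M. Aronow. 2024. Exact bias correction for linear adjustment of randomized controlled trials. *Econometrica* 92:1503–19.

Dereziński, M., M. K. Warmuth, and D. Hsu. 2022. Unbiased estimators for random design regression. *Journal of Machine Learning Research* 23.

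Derumigny, A., and J. Schmidt-Hieber. 2023. On lower bounds for the bias-variance trade-off. *Annals of Statistics* 51:1510–33.

Forster, J., and M. K. Warmuth. 2002. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences* 64:76–102.

Freund, Y. 1995. Boosting a weak learning algorithm by majority. *Information and Computation* 121:256–85.

Gu, Y. 2026. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Q. Yin, T. Cai, and J. Fan. 2026. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hahn, J. 1998. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66:315–31.

Han, P., and L. Wang. 2013. Estimation with missing data: beyond double robustness. *Biometrika* 100:417–30.

Hirano, K., and J. R. Porter. 2012. Impossibility results for nondifferentiable functionals. *Econometrica* 80:1769–90.

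Kong, W., and G. Valiant. 2018. Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

Lee, S., and M. Weidner. 2021. Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.

Li, W., Y. Gu, and L. Liu. 2020. Demystifying a class of multiply robust estimators. *Biometrika* 107:919–33.

Liu, R. C., and L. D. Brown. 1993. Nonexistence of informative unbiased estimators in singular problems. *Annals of Statistics* 21:1–13.

Lorentz, G. G. 1977. Approximation by incomplete polynomials (problems and results). In *Padé and rational approximation*, 289–302. New York: Academic Press.

Pashayan, H., J. J. Wallman, and S. D. Bartlett. 2015. Estimating outcome probabilities of quantum circuits using quasiprobabilities. *Physical Review Letters* 115:070501.

Polyanskiy, Y., and Y. Wu. 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

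Robins, J. M., A. Rotnitzky, and L. P. Zhao. 1994. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89:846–66.

Salmon, W., S. Strelchuk, and T. Gur. 2023. Provable advantage in quantum PAC learning. arXiv:2309.10887.

Wang, L. 2019. Multiple robustness estimation in causal inference. *Communications in Statistics – Theory and Methods* 48:5701–18.

Wu, Y., and P. Yang. 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62:3702–20.

Zeng, Z., S. Balakrishnan, Y. Han, and E. H. Kennedy. 2024. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## Appendix

We first record three standard facts.

*Polynomial coefficients.* V. Markov's inequality (see Borwein and Erdélyi 1995) states that a polynomial $g$ of degree at most $D$ satisfies $\|g^{(j)}\|\le\|g\|\prod_{i=0}^{j-1}(D^2-i^2)/(2i+1)$ in the supremum norm on $[-1,1]$. After rescaling, the coefficients of $g(p)=\sum_jg_jp^j$ satisfy
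$$|g_j|\le\frac{(2D)^{2j}}{(2j)!}\sup_{[0,1]}|g|.\tag{A1}$$

*Leverage.* For a list of vectors with $\Gamma=\sum_iv_iv_i^T$, the hat matrix $H_{ab}=v_a^T\Gamma^+v_b$ is an orthogonal projection of rank at most $d$. For $v$ in the span of the list, $c_i(v)=v_i^T\Gamma^+v$ and $h(v)=v^T\Gamma^+v$. If any vector $v$ is appended to the list, its diagonal entry in the new hat matrix is $h(v)/\{1+h(v)\}$, read as 1 when $h(v)=\infty$.

Put $\bar h=\min(1,h)\le2h/(1+h)$. For independent and identically distributed $v_1,\dots,v_N,v$, exchangeability gives, as in Forster and Warmuth (2002),
$$E\bar h(v)\le\frac{2d}{N+1}.\tag{A2}$$
Enlarging the list cannot increase $h$. For the ordinary fit, $(\int\bar h\,d\nu)^2$ is therefore at most the product of the corresponding integrals for two independent half samples. Hence
$$E\Big(\int\bar h\,d\nu\Big)^2\le\Big(\frac{4d}{N+1}\Big)^2.\tag{A3}$$

*Clipping.* Let $S=z+\sum_ic_i(Z_i-EZ_i)$, where $|z|\le\Lambda$, the $Z_i\in[-1,1]$ are independent, and $\sum_ic_i^2\le v$. Since $|\operatorname{clip}(S)-S|\le(|S-z|-\delta)_+$, Hoeffding's inequality gives
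$$|E\operatorname{clip}(S)-z|\le\int_\delta^\infty2e^{-y^2/(2v)}dy\le\frac{2v}{\delta}e^{-\delta^2/(2v)}.\tag{A4}$$

**Lemma 1.** *Consider the ordinary fit from $N\ge0$ observations in a correct problem, and let $\mathcal D=(X_i,A_i)_{i\le N}$.*

*(a) For $\nu$-almost every $x$,*
$$|E\{\tilde f(x)\mid\mathcal D\}-f(x)|\le Ce^{-\delta^2/\{2h(x)\}},\qquad E[\{\tilde f(x)-f(x)\}^2\mid\mathcal D]\le9\bar h(x).$$
*The first bound is also at most a constant times $\bar h(x)$.*

*(b) For every fixed function $g$ with $|g|\le1$,*
$$E\Big\{\int g(\tilde f-f)\,d\nu\Big\}^2\le C\Big\{\frac1{N+1}+\frac{d^2}{(N+1)^2}\Big\}.$$

**Proof.** (a) When $h(x)<\infty$, the unclipped prediction has conditional mean $f(x)$ and conditional variance at most $h(x)$. Clipping cannot increase its distance from $f(x)$. Use this and (A4) when $h(x)\le1$, and use $|\tilde f-f|\le3$ otherwise.

(b) Put $e(x)=1\{h(x)\le1\}\sum_ic_i(x)\{Z_i-f(X_i)\}$. Observations with $A_i=0$ have $c_i=0$. We have
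$$|\tilde f-f-e|\le3\cdot1\{h>1\}+e^2/\delta,\qquad E(e^4\mid\mathcal D)\le C\bar h^2.$$
By the conditional Minkowski inequality and (A3), $\int|\tilde f-f-e|\,d\nu$ has second moment at most $Cd^2/(N+1)^2$.

It remains to bound $\int ge\,d\nu$. Take $N+2$ independent observations, with hat matrix $H$, and put $g_a=A_ag(X_a)$. For $a\ne b$, compute $h$ and $c$ from the other $N$ vectors, and set
$$\Xi_{ab}=1\{h(v_a)\le1,\ h(v_b)\le1\}\,c(v_a)^Tc(v_b).$$
Conditional independence of the responses, followed by exchangeability, gives
$$E\Big(\int ge\,d\nu\Big)^2\le E\sum_i\Big(\int_{\{h\le1\}}gc_i\,d\nu\Big)^2=\frac{E\sum_{a\ne b}g_ag_b\Xi_{ab}}{(N+1)(N+2)}.\tag{A5}$$
We claim that
$$|\Xi_{ab}-H_{ab}|\le5|H_{ab}|(H_{aa}+H_{bb}).\tag{A6}$$

Suppose first that the indicator is one. Let $\Sigma$ be the $2\times2$ Gram matrix of $c(v_a)$ and $c(v_b)$, whose diagonal entries are at most one. By the Woodbury identity, the $\{a,b\}$ block of $H$ is $\Sigma(I+\Sigma)^{-1}$. Thus $\Xi_{ab}=H_{ab}\det(I+\Sigma)$. The eigenvalues of $\Sigma$ are at most 2, so
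$$0\le\det(I+\Sigma)-1\le\tfrac32\operatorname{tr}\Sigma\le\tfrac92(H_{aa}+H_{bb}),$$
which proves (A6) in this case.

If the indicator is zero, then $H_{aa}+H_{bb}>1/2$. Otherwise, deleting $v_a$ and $v_b$ would leave a matrix $\Gamma$ at least half the original one, giving $h(v_a)\le2H_{aa}\le1$ and likewise $h(v_b)\le1$. Since $\Xi_{ab}=0$, (A6) holds again.

Because $H$ is a projection of rank at most $d$,
$$\sum_{a\ne b}g_ag_bH_{ab}\le N+2,\qquad \sum_{a,b}H_{aa}|H_{ab}|\le\sum_aH_{aa}\sqrt{(N+2)H_{aa}}\le d\sqrt{N+2}.$$
Hence (A5) is at most $(N+1)^{-1}+10d(N+1)^{-3/2}$. The arithmetic–geometric mean inequality completes the proof. ∎

**Lemma 2.** *The amplified fit uses at most $N$ observations and satisfies $|W|\le e^s$. Whether or not the problem is correct, $|E\hat f(x)|\le\Lambda+\delta$ for every $x$. If $f$ is within $\eta\ge0$ of a linear function of $\phi$, $\nu$-almost everywhere, then*
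$$\int|E\hat f(x)-f(x)|\,\nu(dx)\le C\Big(\frac{d^2}{Ns}+\eta\sqrt d\Big).$$

**Proof.** If $N<8n_*$, take $W=1$. The claims then follow from $d^2/(Ns)\ge c$. Assume $N\ge8n_*$. Then $4n_*2^{r_1}\le s/2+4n_*\le N$, so $r_0$ exists. The number of observations used is
$$n_*\sum_r\beta_r\tau_r\le n_*\big(\tfrac43\,4^{r_0}+2\cdot4^{r_0}2^{r_1}\big)\le N.$$
Maximality in (5) gives $2^{r_1}>s/(16n_*)$ and $4^{r_0}2^{r_1}>N/(16n_*)$. Therefore
$$4^{-(r_0+r_1)}\le\frac{256n_*^2}{Ns}.\tag{A7}$$

*Step 1: the weights.* Formula (4) says that $\sigma_\tau(y)=1-U_\tau(\sqrt{1-y})^2/(\tau+1)^2$, where $U_\tau$ is the Chebyshev polynomial of the second kind. So $\sigma_\tau$ is a polynomial of degree $\tau$ with $\sigma_\tau(0)=0$. For $0<y\le1$,
$$0\le\sigma_\tau(y)\le1,\qquad \sigma_\tau(y)\ge1-\frac1{(\tau+1)^2y}.\tag{A8}$$
By (A1), $\Omega\le1+2\{\cosh(2\tau)-1\}\le e^{2\tau}$. When $\tau=1$, we have $\omega=I_1$ and $\Omega=1$. Thus $\Omega\le e^{4(\tau-1)}$ in all cases, and
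$$\log|W|\le4n_*\sum_{i=1}^{r_1}(2^i-1)\le8n_*(2^{r_1}-1)\le s.$$

*Step 2: an ideal experiment.* For one draw, put $p=\int u\,d\nu$ and $y=1-(1-p)^\beta$. Let $P_u$ have density $Au(X)/p$ with respect to $P$. The $I_j$ are independent with mean $y$. Given $I_1=1$, the first accepted observation has law $P_u$. For any bounded function $\Phi$ of the result, it follows that
$$E(\text{weight}\times\Phi)=\sigma_\tau(y)\int\Phi\,dP_u+\{1-\sigma_\tau(y)\}\Phi(\text{blank}).$$
By (A8), the right side is an expectation under a probability law. Call a draw from this law *ideal*, and write $E^\circ$ for expectation when all draws are ideal.

Each draw uses fresh data, and its function $u$ depends only on earlier results. Conditioning backwards through the draws gives $E(W\Phi)=E^\circ\Phi$ for every bounded function $\Phi$ of all the results. In particular, $E\hat f(x)=E^\circ F(x)$, which has absolute value at most $\Lambda+\delta$.

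*Step 3: coverage.* Work in the ideal experiment, and put $p_r=\int16^{-\chi_r}d\nu$. Condition on the rounds before $r$, and suppose that $p_{r-1}\ge4^{1-r}$. Since $\beta_r\tau_r^2=4^r$,
$$y\ge\tfrac12\min(1,\beta_rp_{r-1})\ge\tfrac12\min(1,4/\tau_r^2).$$
By (A8), each draw is then nonblank with probability at least $1/2$.

Apply (A2) to the $n_*$ draws of the round and one further independent draw. The further draw has $h>h_*$ with probability at most $2d/(h_*n_*)\le1/32$. An independent point from $P_u$ is therefore left uncovered with probability at most $1/16$. Covering a point divides its value of $u$ by 16, so the conditional mean of $p_r$ is at most $p_{r-1}/8$.

If instead $p_{r-1}<4^{1-r}$, then $p_r<4^{1-r}$. In all cases $E^\circ p_r\le E^\circ p_{r-1}/8+4^{1-r}$, and induction gives
$$E^\circ p_r\le8\cdot4^{-r}.\tag{A9}$$

*Step 4: bias.* Still in the ideal experiment, condition on the pattern of blanks and on all returned covariates. The acceptance functions do not involve earlier responses. The returned responses are thus conditionally independent with means $f(X_i)$.

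Suppose that $\chi=\chi_{r_0+r_1}(x)\ge1$. The coefficients of the averaged prediction reproduce $\phi(x)$. Their sum of squares is at most $h_*/\chi$, and their sum of absolute values is at most $\sqrt{n_*}$. The conditional mean of the average therefore differs from $f(x)$ by at most $\eta(1+\sqrt{n_*})$. Clipping is 1-Lipschitz, so (A4) bounds the conditional bias of $F(x)$ by
$$\frac{\delta}{3\chi}e^{-3\chi}+\eta(1+\sqrt{n_*})\le16^{-\chi}+\eta(1+\sqrt{n_*}).$$
The last bound also holds when $\chi=0$. Average, integrate over $x$, and apply (A9) and (A7). ∎

**Proof of Theorem 1:** By the triangle inequality, it suffices to bound the bias and second moment for one arm and one evaluation half. Note that $|\mathcal E|\ge n/3$ and $\lfloor a_jn\rfloor+1\ge a_jn$. None of the constants $C$ below depends on $C_0$.

Put $\rho=1-\delta$, $f_0^*=m^1$ and $f_j^*=q$ for $j\ge1$. Let $\mathcal C=\{0\}$ if the outcome alternative holds, and $\mathcal C=\{1,2,\dots\}$ otherwise. The problems indexed by $\mathcal C$ are correct. If $|f_0|\le2$ and $|f_j|\le\rho$ for $j\ge1$, then $|\psi(\cdot;\mathbf f)|\le C$, and (3) gives
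$$|R(x;\mathbf f)|\le C\sum_{j\in\mathcal C}\rho^j|f_j(x)-f_j^*(x)|.\tag{A10}$$
This applies to $\tilde{\mathbf f}$ and its conditional means. By Lemma 2, it also applies to $E\hat{\mathbf f}$.

*Step 1: ordinary fits only.* Let $\tilde\mu_1$ be (6) with $G=\emptyset$. Since $R$ is affine in each of the independent fits, the bias of $\tilde\mu_1$ is $\int R(x;E\tilde{\mathbf f})\,dP_X$. By (A10), Lemma 1(a) and (A2),
$$|E\tilde\mu_1-\mu_1|\le C\sum_j\rho^j\frac d{a_jn}\le\frac{Cd}n.\tag{A11}$$
Given the training half, $\tilde\mu_1$ has variance at most $C/n$ and mean $\mu_1+\int R(x;\tilde{\mathbf f})\,dP_X$. By (3), this integral has the form $\sum_{j\in\mathcal C}\int g_j(\tilde f_j-f_j^*)\,d\nu_j$. Here $\nu_j$ is the measure $\nu$ of problem $j$, $|g_j|\le C\rho^j$, and $g_j$ is independent of block $j$. Lemma 1(b) and Minkowski's inequality give
$$E(\tilde\mu_1-\mu_1)^2\le C(1/n+d^2/n^2).\tag{A12}$$
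If $s\le d$, then $\hat\mu_1=\tilde\mu_1$ and $d/n\le2b_n(d,V)$. The theorem follows in this case for large $C_0$. From now on, assume $s>d$.

*Step 2: bias.* Let $\mathcal D$ collect the designs of all the ordinary fits. It determines $G$ and is independent of the amplified fits. Hence
$$E(\hat\mu_1\mid\mathcal D)-\mu_1=\int_{G^c}R\{x;E(\tilde{\mathbf f}\mid\mathcal D)\}\,dP_X+\int_GR(x;E\hat{\mathbf f})\,dP_X.$$
By (A10) and Lemma 1(a), the first integral is at most $C(e^{-\delta^2J/2}+\rho^J)\le Cn^{-2}$ in absolute value. By (A10) and Lemma 2 with $\eta=0$, the second is at most
$$C\sum_j\rho^j\frac{d^2}{a_j^2ns}\le\frac{Cd^2}{ns}.$$
Since $s\le n$ and $\min(n,d+\ell)\le2s$, the bias is at most $Cb_n(d,V)$.

*Step 3: variance.* The product of the bounds $e^{a_js}$ on the weights is at most $e^{s/6}$. So $|\psi(\cdot;\hat{\mathbf f})|\le Ce^{s/6}$, and in particular the estimator is bounded. This settles the case $V=\infty$. Suppose now that $V<\infty$. We have
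$$P_X(G)\le\epsilon^{-1}J\sum_{j\le J}\int\bar h_j\,d\nu_j.$$
Inequality (A3) does not require a correct problem, and it gives $E\{P_X(G)^2\}\le CJ^8d^2/n^2$.

The fraction of evaluation points in $G$ has second moment at most $E\{P_X(G)^2\}+3E\{P_X(G)\}/n$, which is again at most $CJ^8d^2/n^2$. Using $d<s\le\ell$ and $J\le C\ell$, we obtain
$$E(\hat\mu_1-\tilde\mu_1)^2\le\frac{Ce^{\ell/3}\ell^{10}}{n^2}\le\frac{Ce^{\ell/2}}{n^2}=\frac{C\sqrt V}n.\tag{A13}$$
For $V\ge V_0$, (A12) and (A13) give $\operatorname{Var}(\hat\Delta_V)\le CV(C_0^{-1}+C_0^{-1/2})$. This is at most $V$ when $C_0$ is large enough. ∎

**Proof of Theorem 2:** Put $\psi^*=m^1+T(Y-m^1)/\pi$. Let
$$e_0=\|\tilde f_0-m^1\|_{L_2(P_X)},\qquad e_1=\sum_{j\ge1}\rho^j\|\tilde f_j-q\|_{L_2(P_X)}.$$
These two variables are independent. By Lemma 1(a), (A2) and Minkowski's inequality, each has second moment at most $Cd/n$.

The telescoping identity for $\pi w_{\mathbf f}-1$ used in (3) shows that $\|\psi(\cdot;\tilde{\mathbf f})-\psi^*\|_{L_2(P)}\le C(e_0+e_1)$. By (3) and the Cauchy–Schwarz inequality, this difference has mean at most $Ce_0e_1$ in absolute value. Conditioning on the training half gives
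$$E\Big\{\tilde\mu_1-\frac1{|\mathcal E|}\sum_{i\in\mathcal E}\psi^*(O_i)\Big\}^2\le C\Big(\frac d{n^2}+\frac{d^2}{n^2}\Big).$$
Add (A13) with $V=V_0$, and combine the two halves and the two arms. This proves the inequality. The last assertion follows because $\varphi$ is bounded and has mean $\Delta$ and variance $\sigma_{se}^2$. ∎

The lower bounds use moment matching, as in Wu and Yang (2016) and Zeng et al. (2024). Here the low-order moments need not be matched, because a small number of observations from the rare subpopulation reveals nothing about the sign of its effect. This leads to approximation by incomplete polynomials, in the sense of Lorentz (1977). Below, $\|\cdot\|$ denotes the total variation norm of a signed measure.

Say that $\mathcal Q$ has a *masked pair* of order $k_0\ge2$ and size $\kappa\in(0,1]$ if the following holds. For each $\zeta>0$, there are a law $P_0$, a random parameter $\theta$, and laws $Q_\theta^+$ and $Q_\theta^-$ such that:

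- the laws $P_{p,\theta}^\pm=(1-p)P_0+pQ_\theta^\pm$ belong to $\mathcal Q$ for $0\le p\le1$, and $E_\theta\Delta(P_{p,\theta}^\pm)=\pm\kappa p$;
- $\|E_\theta(Q_\theta^+)^{\otimes j}-E_\theta(Q_\theta^-)^{\otimes j}\|\le\zeta$ for every $j<k_0$.

**Lemma 3.** *Suppose that $\mathcal Q$ has a masked pair, and let $D$ be an integer with $k_0\le D\le n$. There is a number $b$ with $\kappa k_0^2/(512nD)\le b\le1$ such that, for each $\zeta>0$, there are priors $\Pi^\pm$ on the laws $P_{p,\theta}^+$ and $P_{p,\theta}^-$ satisfying*
$$\int\Delta\,d\Pi^\pm=\pm b,\qquad \|\bar P^+-\bar P^-\|\le\zeta+2^{1-D}1\{D<n\},$$
*where $\bar P^\pm=\int P^{\otimes n}\,d\Pi^\pm(P)$.*

**Proof.** Let $g(p)=p+\sum_{j=k_0}^Dg_jp^j$, and put $\gamma=\sup_{[0,1]}|g|$. At $p_*=k_0^2/(16D^2)$, inequality (A1) and the bound $(2j)!\ge(2j/e)^{2j}$ give
$$\sum_{j\ge k_0}|g_j|p_*^j\le\gamma\sum_{j\ge k_0}\frac{(k_0/2)^{2j}}{(2j)!}\le\gamma\sum_{j\ge2}(e/4)^{2j}\le\gamma.$$
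Thus $p_*\le2\gamma$. The uniform distance on $[0,1]$ from $p$ to $\operatorname{span}(p^{k_0},\dots,p^D)$ is therefore at least $k_0^2/(32D^2)$.

Put $a=D/(16n)$. By the Hahn–Banach and Riesz theorems, followed by rescaling, there is a signed measure $\lambda$ on $[0,a]$ with
$$\|\lambda\|=1,\qquad \int p^j\,d\lambda=0\quad(k_0\le j\le D),\qquad \int p\,d\lambda\ge\frac{ak_0^2}{32D^2}.$$
Under $\Pi^\pm$, draw $p$ from $|\lambda|$, draw $\theta$ independently, and use the sign $\pm(d\lambda/d|\lambda|)(p)$. The first assertion holds with $b=\kappa\int p\,d\lambda$.

Expand each product law according to which observations come from $Q_\theta^\pm$. With $w_j=\int p^j(1-p)^{n-j}d\lambda$, this gives
$$\|\bar P^+-\bar P^-\|\le\sum_{j=0}^n\binom nj|w_j|\,\big\|E_\theta(Q_\theta^+)^{\otimes j}-E_\theta(Q_\theta^-)^{\otimes j}\big\|.$$
The terms with $j<k_0$ sum to at most $\zeta$. For $j\ge k_0$, only the powers $p^r$ with $r>D$ contribute to $w_j$. These terms therefore sum to at most
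$$2\sum_{D<r\le n}\sum_{j\le r}\binom nj\binom{n-j}{r-j}a^r=2\sum_{D<r\le n}\binom nr(2a)^r\le2\sum_{D<r\le n}(e/8)^r.$$
This is at most $2^{1-D}$, and it is zero if $D=n$. ∎

**Lemma 4.** *Suppose that $\mathcal Q$ has a masked pair with $k_0\le n$, and let $V\in[1/n,\infty]$. If $V=\infty$, assume also that every estimator integrable throughout $\mathcal Q$ is bounded on a set that carries the samples from all the laws $P_{p,\theta}^\pm$, for all $\zeta$. Then*
$$B_n(\mathcal Q,V)\ge\frac{c_\kappa k_0^2}{n\min(n,k_0+\ell)},\qquad \ell=\log(n^2V),$$
*where $c_\kappa>0$ depends only on $\kappa$.*

**Proof.** First let $V<\infty$. Apply Lemma 3 with $D=\min\{n,k_0+\lceil C_\kappa\ell\rceil\}$. We have $b\ge\kappa/(128n^2)$, $2\le n\le e^\ell$ and $V+9\le10e^\ell$. So $C_\kappa$ can be chosen to ensure that
$$4(V+9)2^{-D}1\{D<n\}\le b^2.\tag{A14}$$
Consider an estimator with variance at most $V$ and worst-case bias $B$. We show that $B\ge b/2$, and may assume that $B\le1$. Its second moments are then at most $V+9$. By the Cauchy–Schwarz inequality,
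$$2b-2B\le\int\hat\Delta\,d(\bar P^+-\bar P^-)\le\{2(V+9)\|\bar P^+-\bar P^-\|\}^{1/2}.$$
Let $\zeta\to0$ and use (A14) to obtain $B\ge b/2$.

If $V=\infty$, take $D=n$. The integral is now at most $\zeta$ times the assumed bound on $|\hat\Delta|$, so $B\ge b$. ∎

**Proof of Theorem 3:** Assume without loss of generality that $\pi_1(x_1)<\pi_2(x_1)$. Under $P_0$, let $X=x_0$, let $T$ have mean $\pi_1(x_0)$, and let $Y$ be an independent fair sign.

Let $\theta$ be uniform on $\{1,2\}$. Under $Q_\theta^\pm$, let $X=x_1$ and $Y\in\{-1,1\}$, with
$$\pi(x_1)=\pi_\theta(x_1),\qquad m^0(x_1)=0,\qquad m^1(x_1)=\pm\frac{(-1)^{\theta-1}\epsilon}{\pi_\theta(x_1)}.$$
The mixture $P_{p,\theta}^\pm$ has propensity $\pi_\theta$. Its ATE, averaged over $\theta$, is $\pm\kappa p$, where
$$\kappa=\frac\epsilon2\Big\{\frac1{\pi_1(x_1)}-\frac1{\pi_2(x_1)}\Big\}.$$
For $y\in\{-1,1\}$ we have $Q_\theta^\pm(T=1,Y=y)=\{\pi_\theta(x_1)\pm(-1)^{\theta-1}\epsilon y\}/2$. Its average over $\theta$ does not depend on the sign, and neither do the probabilities with $T=0$. This is a masked pair of order 2. The sample space of these laws is finite, so Lemma 4 applies for every $V$. Since $\ell\ge\log2$, the stated bound follows. ∎

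**Proof of Theorem 4:** Put $k_0=\max(L,K)$, so that $d/2\le k_0\le d$. If $k_0=1$, apply Theorem 3 to the propensities $1/2\pm x/4$ at the points 0 and 1.

Suppose that $k_0\ge2$. We hide a confounder in a direction of very small variance. Unknown ill-conditioned designs are also the source of difficulty in the lower bounds of Kong and Valiant (2018) for estimating explained variance.

Let $\theta$ be uniform on $[-1/k_0,1/k_0]^{k_0-1}$, and let $0<\eta\le1/k_0$. To generate an observation from $Q_\theta^\pm$, draw $\xi$ uniformly from $[-1,1]^{k_0-1}$. Independently draw a sign $U$ with $\Pr(U=1)=3/4$. Set
$$X=(\xi,\ \theta^T\xi+\eta U),\qquad \Pr(T=1\mid\xi,U)=\tfrac12-\tfrac14U.$$
Let $Y=\pm U$ if $T=1$, and let $Y$ be an independent fair sign if $T=0$. Under $P_0$, let $X=0$ and let $(T,Y)$ be uniform on $\{0,1\}\times\{-1,1\}$.

The linear function $u_\theta(x)=(x_{k_0}-\sum_{i<k_0}\theta_ix_i)/\eta$ equals $U$ under $Q_\theta^\pm$ and vanishes at the origin. Under $P_{p,\theta}^\pm$ we therefore have, almost surely,
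$$\pi=\tfrac12-\tfrac14u_\theta\in[\tfrac14,\tfrac34],\qquad m^1=\pm u_\theta,\qquad m^0=0.$$
The propensity alternative holds if $L=k_0$, and the outcome alternative holds if $K=k_0$. So $P_{p,\theta}^\pm\in\mathcal S_{\rm lin}$, and its ATE is $\pm p/2$. Moreover,
$$\Pr(T=1,U=1)=\Pr(T=1,U=-1)=3/16,$$
so $(T,Y)$ has the same law under $Q_\theta^+$ and $Q_\theta^-$.

Now take $j<k_0$ observations from $Q_\theta^\pm$. Condition on $(\xi_i,U_i,T_i,Y_i)_{i\le j}$, which is independent of $\theta$. The $\xi_i$ are almost surely linearly independent, so the equations $v^T\xi_i=U_i$, $i\le j$, have a solution $v$ of minimum norm. The last coordinates of the $X_i$ are $(\theta+\eta v)^T\xi_i$.

As $\eta\to0$, the law of $\theta+\eta v$ converges in total variation to that of $\theta$. By dominated convergence, $E_\theta(Q_\theta^\pm)^{\otimes j}$ converges in total variation to the law obtained by setting $\eta=0$. In that law the covariates are independent of the pairs $(T_i,Y_i)$, so it is the same for both signs. We have a masked pair of order $k_0$ and size $1/2$.

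It remains to check the condition of Lemma 4 for $V=\infty$. Suppose that an estimator is unbounded on the samples with all $Y_i\in\{-1,1\}$. For each $r\ge1$, choose such a sample on which $|\hat\Delta|\ge r(4n2^r)^n$. Let $P_X$ give mass at least $2^{-r}/n$ to each covariate value of the $r$th sample, for every $r$. Let $(T,Y)$ be uniform and independent of $X$. This law belongs to $\mathcal S_{\rm lin}$, and under it $E|\hat\Delta|\ge r$ for every $r$. So the estimator is not integrable. Lemma 4 now gives the theorem. ∎

**Proof of Corollary 1:** Combine Theorems 1 and 4. For $V=V_0$, note that $\log(n^2V_0)\asymp\log n$ and $d+\log n\le2n$. ∎

**Proof of Corollary 2:** The lower bound is Theorem 3 with $V=\infty$.

For the upper bound, cover each parameter set by finitely many polydiscs whose doubles lie in the given complex neighbourhood. By Cauchy's estimates, the Taylor polynomial in $\theta$ of degree $\lceil C'\log n\rceil$ in each coordinate approximates $g(x,\theta)$ within $n^{-3}$ on each polydisc, uniformly in $x$. Use the Taylor coefficients, which are functions of $x$, as working functions. There are $d\le C'(\log n)^r$ of them.

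Now use (6) with $s=n$ and with $G$ equal to the whole covariate space. This estimator is bounded. Lemma 2 and (A10) do not require $d\le n$. With $\eta=n^{-3}$, they bound its bias by $C(d^2/n^2+\sqrt d\,n^{-3})$. ∎

**Proof of Theorem 5:** For the upper bound, average the within-centre estimators $\hat\Delta_V$ with $V=V_0+M/n^4$. By Theorem 1, the mean squared error is at most
$$V_0/M+n^{-4}+Cb_n(d,V)^2.$$
We have $\log(n^2V)\ge\max\{\log n,\log(M/n^2)\}\ge\frac15\log(n^2M)$, so $b_n(d,V)\le5b_n(d,M)$. Also $n^{-2}\le b_n(d,M)$.

It remains to bound the part $d^2/(Mn^2)$ of $V_0/M$. If $d\le\sqrt n$, it is at most $1/(Mn)$. If $d>\sqrt n$, then $d+\log(n^2M)\le6d\sqrt M$, so it is at most $36b_n(d,M)^2$.

For the lower bound, first give all centres the same law, with $X=0$, $\pi=1/2$, $Y\in\{-1,1\}$, $m^0=0$ and $m^1=\pm\frac14(Mn)^{-1/2}$. The Kullback–Leibler divergence between the two joint laws is at most an absolute constant. Le Cam's two-point argument gives the bound $c/(Mn)$.

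Next take the masked pair from the proof of Theorem 4, or the one from Theorem 3 if $L=K=1$. Choose $D$ as in the proof of Lemma 4 with $V=M$, so that $b\ge cb_n(d,M)$ and (A14) holds. Draw a fair sign $S$, and then draw $P_1,\dots,P_M$ independently from $\Pi^S$. Truncation to $[-2,2]$ cannot increase the error, so we may assume that $|\hat\Delta|\le2$. Then
$$E|\hat\Delta-\bar\Delta|\ge E(S\bar\Delta)-E(S\hat\Delta)\ge b-M\|\bar P^+-\bar P^-\|\ge b-M\zeta-b^2/2,$$
where the last step uses Lemma 3 and (A14). Since $b\le1$ and $\zeta$ is arbitrary, the worst-case mean squared error is at least $b^2/4$. Combining the two lower bounds completes the proof. ∎
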